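# The Price of a Shared Context: Minimax Regret of Multi-Task Representation Learning in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $T$ contextual linear bandits of dimension $d$ whose parameters span an $r$-dimensional subspace. They are played in parallel for $N$ rounds, and in each round groups of $H$ tasks are offered the same $K$ Gaussian arms. We show that the minimax regret at noise-to-signal ratio $\sigma$ is, up to logarithmic factors,

$$\min\Big\{NT,\ (1+\sigma^2)\,r(d+T)+\frac{rdh}{K}+\sigma\sqrt{rd\,\min\{NT,\ rdh\}}\Big\},\qquad h=\min\{H,T/r\}.$$

The last two terms are the price of sharing contexts. At constant noise they raise the cost of learning the representation from $rd$ to at least $rd\sqrt h$. A polynomial-time algorithm attains the rate, with no assumption on the condition number or the noise level. For constant rank, we also show that no diversity among the tasks removes this price, and that greedy play on a low-rank estimate pays a factor $H$ in place of $\sqrt H$.

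## 1 Introduction

In a contextual bandit, a learner is shown a menu of arms, chooses one, and observes its reward. When many related bandits are played together, a common low-dimensional representation lets each task use the observations of the others. A recommender that serves $T$ users, for instance, can hope to learn $r(d+T)$ numbers instead of $dT$.

Lin, Moothedath and Vaswani (2024) proposed a fast method for this problem. Every task acts greedily, and a low-rank estimate is updated between epochs by alternating gradient descent (GD) and minimization. Their analysis treats the chosen features as i.i.d. Gaussian vectors, which sets aside two kinds of dependence.

The first is selection bias, which they pose as an open problem. The second is visible in their notation. Their formulation gives each task its own context $c_{n,t}$, while their cost function and most of their proofs use one context $c_n$ for all tasks. Both versions are natural, since a news site shows the same fresh articles to many readers at once.

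We show that selection bias is harmless: one reflection removes it exactly, at the cost of one sample. A shared context, in contrast, changes the minimax rate.

The reason is that tasks with a common representation like the same few arms. When they exploit, they crowd onto those arms, and a thousand pulls reveal only a handful of directions of $\mathbb R^d$. Some tasks must therefore pull arms that they know to be bad. We determine how many must do so, which ones, and for how long.

## 2 Problem Setting

**Notations:** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The projector onto the orthogonal complement of a subspace $\mathcal V$ is $P_{\mathcal V}^\perp$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants. We put $\Lambda=2\log(NTdK)$. The expected maximum of $K$ independent standard normal variables is $c_K$, and $1/\sqrt\pi\le c_K\le\sqrt{2\log K}$.

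### 2.1 Problem Formulation

Let $d,K\ge2$ and $1\le r\le\min\{d,T\}$. The tasks are divided into $G=T/H$ known *audiences* of size $H$. In round $i\in[N]$, each audience $g$ receives a menu $x_{i,g,1},\dots,x_{i,g,K}\in\mathbb R^d$.

The policy sees all menus and all earlier rewards. It picks for each task $t$ an arm $x_{i,t}$ from the menu of its audience $g(t)$. After all $T$ choices are made, it observes

$$y_{i,t}=\langle x_{i,t},\theta_t\rangle+\sigma\xi_{i,t}.$$

For $\Theta=[\theta_1\cdots\theta_T]$, the regret is

$$\mathcal R(\Theta)=\mathbb E\sum_{i=1}^N\sum_{t=1}^T\Big(\max_{a\in[K]}\langle x_{i,g(t),a},\theta_t\rangle-\langle x_{i,t},\theta_t\rangle\Big).$$

Private contexts correspond to $H=1$, and a single context per round to $H=T$.

### 2.2 Preliminaries

The following assumptions hold throughout.

**Assumption 2.1 (Gaussian menus and noise).** The offered arms are independent $\mathcal N(0,I_d)$ vectors. The $\xi_{i,t}$ are independent $\mathcal N(0,1)$ variables, independent of the arms, and $\sigma>0$.

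This assumption concerns the offered arms only. Nothing is assumed about the chosen ones.

**Assumption 2.2 (Common representation).** The matrix $\Theta$ belongs to
$$\mathcal P_r=\{\Theta:\ \operatorname{rank}\Theta\le r,\ 1\le\|\theta_t\|\le2\text{ for all }t\}.$$

Thus the tasks have comparable signal strength, and $\sigma$ is the noise-to-signal ratio. The nonzero singular values of $\Theta$ may be arbitrarily unbalanced, and a direction may be used by a single task. With $h=\min\{H,T/r\}$, define

$$\Psi=\min\Big\{NT,\ (1+\sigma^2)r(d+T)+\frac{rdh}{K}+\sigma\sqrt{rd\min\{NT,rdh\}}\Big\}.\tag{1}$$

### 2.3 Contributions

Our main result is that the minimax regret equals $\Psi$ up to logarithmic factors, for all values of $d,T,r,K,H,N$ and $\sigma$ (Theorems 5.3 and 5.4). The upper bound is attained in polynomial time without knowing $\sigma$.

Two further lower bounds describe the scope of the effect at constant rank. It occurs for every arrangement of the tasks (Theorem 5.5), and it is larger for policies that are greedy for a low-rank estimate (Theorem 5.6).

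For example, take $r=O(1)$, $\sigma=1$ and $N=T=K=d$. Ignoring logarithms, the regrets are as follows.

| | $H=1$ | General $H$ | $H=T$ |
|---|---|---|---|
| Tasks solved separately | $d^2$ | $d^2$ | $d^2$ |
| Any low-rank greedy policy | $\ge d$ | $\ge dH$ | $d^2$ |
| Minimax regret | $d$ | $d\sqrt H$ | $d^{3/2}$ |

## 3 Related Work

**Multi-task supervised learning.** Tripuraneni et al. (2021) analyze the estimation of a shared subspace. The alternating GD and minimization method is due to Nayer and Vaswani (2023) and Collins et al. (2021). Ding et al. (2026) and Cai et al. (2026) give recent algorithmic and statistical refinements. In this literature the learner does not choose its features.

**Multi-task bandit learning.** Yang et al. (2021) obtain regret $\tilde O(T\sqrt{rN}+\sqrt{rdNT})$ for Gaussian menus, given an oracle for low-rank least squares. Cella et al. (2023) reach that rate with a greedy trace-norm policy. These results, like that of Lin et al. (2024), treat menus as independent across tasks. The first two do not need our lower bound on $\|\theta_t\|$.

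Hu et al. (2021) allow general action sets, with regret $\tilde O(T\sqrt{drN}+d\sqrt{rNT})$. For $N\le d$ this bound is no smaller than $NT$. Later work includes confidence-based policies (Lin and Moothedath, 2026) and sequentially arriving tasks (Duong et al., 2026). To our knowledge, the dependence of the optimal regret on shared menus has not been determined before.

**Greedy and parallel bandits.** For a single task, random contexts make exploration largely unnecessary (Kannan et al., 2018; Bastani et al., 2021; Raghavan et al., 2023; Kim and Oh, 2024). With Gaussian arms and a Gaussian prior, greedy play is even optimal to first order (Singhvi et al., 2026). Our results show that this principle fails when tasks share a menu.

Chan et al. (2021) study parallel queries to one linear bandit and bound the resulting burn-in. Dimakopoulou and Van Roy (2018) stress that concurrent agents must diversify. Hao et al. (2020) find a distinct data-poor regime in sparse bandits, and Eq. (1) exhibits another.

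**Techniques.** Sampling columns by their squared residual comes from Frieze et al. (2004) and Deshpande et al. (2006). Kelner et al. (2023) let the rank of a residual-fitting iterate grow in matrix completion. Raghavan et al. (2023) simulate rewards by linear combinations of greedy data, and Theorem 5.1 is in that spirit. Our lower bound combines the van Trees method (Gill and Levit, 1995) with a regret–information trade-off of the kind used by Rusmevichientong and Tsitsiklis (2010). Its new step is to reveal all cheap arms to the learner and charge it only for the others.

## 4 The Proposed Algorithm: ScoutGDMin

A task is *greedy for* a nonzero vector $u$ if it picks the arm that maximizes $\langle x,u\rangle$. In our algorithm, a zero estimate is replaced by a fixed unit vector for this purpose.

Let $C_0$ be a large absolute constant. For an epoch of size $n$ and for $k\in\{1,K\}$, define

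$$A=\frac{rd}{n},\qquad q_k=\begin{cases}\lceil C_0\Lambda A/k\rceil,& nk<C_0d,\\ 0,&\text{otherwise,}\end{cases}\qquad I_k=H\min\{G,q_k\}.$$

Note that $q_K\le q_1$.

**Algorithm 1: ScoutGDMin**

Start with $\mathcal V=\{0\}$ and $\hat\theta_t=0$. Let $n_1=\lceil C_0r\Lambda^3\rceil$. For $n=n_1,2n_1,4n_1,\dots$, until the horizon is reached, do the following.

1. **Minimization ($n+1$ rounds).** Every task is greedy for $\hat\theta_t$, and then applies Algorithm 2 to obtain $n$ samples. It replaces $\hat\theta_t$ by the least-squares fit in $\mathcal V$. Let $\hat v_t$ be the residual sum of squares divided by $n-\dim\mathcal V$.

2. **Roles.** Sort the audiences by decreasing $Q_g=\sum_{t\in g}\hat v_t$. The first $q_K$ are *waiting*. Those in positions $q_K+1,\dots,q_1$ are *scouting*. The rest are *passive*.

3. **Sampling.** Let $\hat V$ be the sum of $\hat v_t$ over the scouting audiences, and let $\tau=\Lambda^{-2}\sqrt{\hat V/A}$. Each task in a scouting audience independently becomes a *scout* with probability $p_t=\min\{1,\hat v_t/\tau\}$. Set $\omega_t=p_t^{-1/2}$ for scouts, $\omega_t=1$ for passive tasks, and $\omega_t=0$ otherwise.

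4. **Gradient ($n+1$ rounds).** Scouts pick arms uniformly and independently. All other tasks are greedy for $\hat\theta_t$. A scout keeps its first $n$ samples, and a passive task applies Algorithm 2. From these samples $(X_t,y_t)$, compute
$$\zeta_t=\tfrac1nX_t^\top(y_t-X_t\hat\theta_t).$$

5. **Expansion.** Add to $\mathcal V$ the top $r$ left singular vectors of the matrix with columns $\omega_tP_{\mathcal V}^\perp\zeta_t$.

**Algorithm 2: Removing selection bias**

The input is $(\tilde X,\tilde y)$, consisting of $n+1$ samples collected greedily for a unit vector $u$. Let $\Phi$ be the standard normal distribution function.

1. Let $s=\tilde Xu$. For $i\le n$, give $z_i$ an independent random sign, and define its magnitude by
$$2\Phi(|z_i|)-1=\Phi(|s_i|)^K-(1-\Phi(|s_i|))^K.$$
2. Set $z_{n+1}=(\|s\|^2-\sum_{i\le n}z_i^2)^{1/2}$.
3. Let $O$ be the first $n$ rows of the Householder reflection that maps $s$ to $z$, using the identity if $s=z$. Return $(O\tilde X,O\tilde y)$.

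The roles reflect how many distinct vectors an audience can measure. In $n$ rounds, a greedy audience may measure only $n$ of them, while scouts can cover $nK$. An audience with a small residual can be used for free. One with a larger residual needs scouts. Those with the largest residuals are left out until the epochs are long enough.

The algorithm enlarges the subspace instead of moving it. This removes the step size and the dependence on the condition number. There are at most $\Lambda$ epochs, so $\dim\mathcal V\le r\Lambda$.

## 5 Analysis of ScoutGDMin

Our first result makes the i.i.d. assumption of Lin et al. (2024) exactly true for each task, in every epoch.

**Theorem 5.1.** *Suppose a task is greedy for $n+1$ rounds, for a vector fixed beforehand. Given the past, Algorithm 2 returns $(X,X\theta_t+\sigma\xi)$, where $X$ is an $n\times d$ standard Gaussian matrix and $\xi\sim\mathcal N(0,I_n)$. If several tasks do this, the outputs of different audiences are independent. The vectors $\xi$ are independent across tasks and independent of all the matrices $X$.*

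The proof is in Appendix B.1. Designs within one audience remain dependent, and the next result controls that dependence. Let $F=\|P_{\mathcal V}^\perp\Theta\|_F^2$ at the start of an epoch, and let $F^+$ be the same quantity at its end. Put

$$\beta(n)=\Lambda^4(1+\sigma^2)\frac{r(d+T)}n+\Lambda^2\sigma\sqrt{AI_1}+I_K.$$

**Theorem 5.2.** *In an epoch of size $n\le N$, with conditional probability at least $1-(NT)^{-2}$,*

$$F^+\le F/8+C\beta(n),\qquad \sum_t\|\hat\theta_t-\theta_t\|^2+\sum_{t\text{ scouting}}p_t\le C\big(F+\beta(n)\big).$$

We prove this in Appendix B.2. It yields the regret bound.

**Theorem 5.3.** *For every $\Theta\in\mathcal P_r$, Algorithm 1 satisfies $\mathcal R(\Theta)\le C\Lambda^6\,\Psi$.*

**Theorem 5.4.** *Every policy satisfies $\sup_{\Theta\in\mathcal P_r}\mathcal R(\Theta)\ge c\,\Psi/\log K$.*

The proofs are in Appendices C.1 and C.3.

**Amount of exploration.** For $H=T$, the algorithm passes through three phases. During the first $d/K$ rounds, too few directions have been offered to learn much. Between rounds $d/K$ and $d$, it uses roughly $rd/n+\sigma\sqrt{rdT/n}$ scouts at time $n$. After order $d$ rounds, greedy choices span $\mathbb R^d$ and exploration stops. For $H=1$, the last two terms of Eq. (1) are dominated by the first, and the regret is $\tilde O((1+\sigma^2)r(d+T))$.

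**Time and communication complexity.** Choosing arms takes $O(TKd)$ operations per round. An epoch takes $O(ndr\Lambda)$ further operations per task, plus one SVD of a $d\times T$ matrix. In each of the $O(\log N)$ epochs, a task uploads one scalar and at most one vector of length $d$.

The hard instances in Theorem 5.4 contain clusters of identical tasks. One might hope that diverse tasks would spread over the menu unaided. At constant rank they do not. Let $\kappa_s=(Cs\log K)^s$, with $C$ as in Lemma A.3.

**Theorem 5.5.** *Let $2r\le d$, and let $w_1,\dots,w_T\in\mathbb R^r$ be arbitrary unit vectors, known to the policy. Put $S=r^{-1}\min\{NT,dH/\kappa_r\}$. For every policy there is a matrix $B\in\mathbb R^{d\times r}$, with singular values in $[1,\sqrt2]$, such that the instance $\theta_t=Bw_t$ satisfies*

$$\mathcal R(\Theta)\ge c\min\big\{S,\ \sigma\sqrt{dS/\log K}\big\}.$$

Call a policy *rank-$s$ greedy after round $n_0$* if, in every later round, each task is greedy for a nonzero vector in a common $s$-dimensional subspace. The subspace must be fixed before that round's menus are seen.

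**Theorem 5.6.** *Suppose a policy is rank-$s$ greedy after round $n_0$, where $n_0KG\le(d-1)/4$. For every $\sigma>0$, there is an instance in $\mathcal P_1$ with $\mathcal R(\Theta)\ge c\min\{NT,dH/\kappa_s\}$.*

Both proofs are in Appendix C.4. Theorem 5.6 covers Thompson sampling with one joint low-rank sample per round. It also covers the algorithm of Lin et al. (2024), with $n_0=\sqrt N$.

For example, take $r=1$, $\sigma\le1$, $H=T=N=d$ and $K=\lfloor\sqrt d/8\rfloor$. That algorithm then has regret $\tilde\Omega(d^2)$, while the minimax regret is $\tilde\Theta(d^{3/2})$. This instance lies outside their independence assumption.

## 6 Conclusion and Future Work

We determined how the benefit of a shared representation depends on the number of tasks that share a context, and we gave an efficient algorithm that attains the optimal rate. Selection bias costs one sample per block of rounds, whereas crowding on a shared menu costs a polynomial factor.

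Our results are limited to Gaussian arms, audiences of equal size, and tasks of comparable norm. We have not optimized the logarithmic factors. It would be interesting to treat overlapping audiences, and protocols in which some rewards arrive before the round ends.

## Appendix A. Preliminaries

**Proposition A.1 (Standard tail bounds).** *Let $u>0$.*

*(a) A $\chi_p^2$ variable exceeds $p+2\sqrt{pu}+2u\le2p+3u$ with probability at most $e^{-u}$. It falls below $p-2\sqrt{pu}$ with probability at most $e^{-u}$ (Laurent and Massart, 2000).*

*(b) With probability at least $1-2e^{-u}$, the singular values of an $\ell\times p$ standard Gaussian matrix lie within $\sqrt p+\sqrt{2u}$ of $\sqrt\ell$ (Davidson and Szarek, 2001).*

*(c) Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $L$. Let $\Pi$ project onto the range of $\mathbb ES$. With probability at least $1-2de^{-u}$,*
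$$\|S\|\lesssim\|\mathbb ES\|+Lu,\qquad \mathbb ES\preceq2S+CLu\,\Pi.$$

*(d) Let $S_j$ be independent centered $d_1\times d_2$ matrices of norm at most $L$. Suppose that $\sum\mathbb ES_jS_j^\top$ and $\sum\mathbb ES_j^\top S_j$ have norm at most $w$. With probability at least $1-(d_1+d_2)e^{-u}$, we have $\|\sum S_j\|^2\lesssim wu+L^2u^2$.*

Parts (c) and (d) are the matrix Chernoff and Bernstein inequalities (Tropp, 2012). For the second bound in (c), add $CLu\Pi$ in small deterministic pieces, whiten by the resulting mean, and apply the lower-tail Chernoff bound on the range of $\Pi$.

**Lemma A.2.** *A task that is greedy for $\hat\theta$ has expected regret at most $2c_K\|\hat\theta-\theta_t\|^2$ in one round. Under any rule, its expected regret in one round is at most $4c_K$.*

*Proof.* The best arm has expected reward $c_K\|\theta_t\|$ and the worst has $-c_K\|\theta_t\|$. This gives the second claim, and also the first when $\hat\theta=0$, because $\|\theta_t\|\ge1$.

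Otherwise let $u=\hat\theta/\|\hat\theta\|$. The greedy arm has mean $c_Ku$, so the regret is
$$c_K(\|\theta_t\|-\langle u,\theta_t\rangle)=\tfrac12c_K\|\theta_t\|\,\big\|u-\theta_t/\|\theta_t\|\big\|^2\le2c_K\|\hat\theta-\theta_t\|^2/\|\theta_t\|.\qquad\square$$

Let $\gamma=1/c_K$. An arm of a menu is *cheap* for a unit vector $u$ if its inner product with $u$ is within $\gamma$ of the largest in that menu.

**Lemma A.3.** *In one menu, the expected number of arms that are cheap for a fixed $u$ is at most $e$. The expected number that are cheap for some unit vector of a fixed $s$-dimensional subspace is at most $\kappa_s=(Cs\log K)^s$.*

*Proof.* Let $Z_a=\langle x_a,u\rangle$ and $Z^*=\max_aZ_a$. For $\lambda>0$, shifting the mean of $Z_1$ gives
$$\mathbb E\,\#\{a:Z_a\ge Z^*-\lambda\}=K\,\mathbb P\big(Z_1+\lambda\ge\max_{a\ge2}Z_a\big)=\mathbb E\,e^{\lambda Z^*-\lambda^2/2}\le e^{\lambda c_K}.$$
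The last step is Gaussian concentration for the 1-Lipschitz function $Z^*$. Taking $\lambda=\gamma$ proves the first claim.

For the second, let $R^2=2s+6\log K$. With probability at least $1-1/K$, every arm has projection of norm at most $R$ on the subspace. The complementary event contributes at most $1$ to the expectation.

Take a $\gamma/(2R)$-net of the unit sphere of the subspace, of size at most $(1+4Rc_K)^s$. On the good event, every cheap arm is within $2\gamma$ of the best for some point of the net. The expectation is therefore at most $1+e^2(1+4Rc_K)^s\le\kappa_s$. $\square$

## Appendix B. Guarantees for the ScoutGDMin Estimator

### B.1 Proof of Theorem 5.1

The choice of arm depends only on the components along $u$. Hence $\tilde X=su^\top+\Xi(I-uu^\top)$, where the $s_i$ are independent maxima of $K$ standard normals and $\Xi$ is an independent standard Gaussian matrix.

For $x\ge0$, put $a=\Phi(x)$ and $b=1-a$. Then
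$$\mathbb P(|s_i|\le x)=a^K-b^K\le(a-b)(a+b)^{K-1}=2\Phi(x)-1.$$
So step 1 is a quantile transform: $z_1,\dots,z_n$ are independent standard normals, and $|z_i|\le|s_i|$. In particular, $z_{n+1}$ is well defined and $\|z\|=\|s\|$.

The matrix $O$ has orthonormal rows and depends only on $s$ and the signs. Given these, $O\Xi$ is standard Gaussian. Therefore
$$O\tilde X=(z_1,\dots,z_n)^\top u^\top+O\Xi(I-uu^\top)$$
is standard Gaussian.

No choice within the block depends on that block's rewards. Given all arms and signs, the rotated noise vectors are thus independent and $\mathcal N(0,I_n)$. Finally, different audiences use independent arms, signs and noise. $\square$

### B.2 Proof of Theorem 5.2

Condition on the past. We apply Proposition A.1 with $u$ equal to a large constant times $\Lambda$. A union bound then makes all the events below hold with the required probability. Until the last line of the proof, implicit constants do not depend on $C_0$.

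Define
$$\varepsilon_t=P_{\mathcal V}^\perp\theta_t,\qquad\rho_t=\|\varepsilon_t\|^2,\qquad v_t=\sigma^2+\rho_t,\qquad V=\sum_tv_t=\sigma^2T+F.$$
Let $\delta_t=\theta_t-\hat\theta_t$ after the minimization step, and write $\beta=\beta(n)$. For an audience $g$, write $\rho(g)=\sum_{t\in g}\rho_t$, and likewise for other quantities.

**Step 1: the least-squares fit.** Let $X$ be the design that task $t$ obtains in the minimization step, and let $s=\dim\mathcal V\le r\Lambda$. By Theorem 5.1, the vector $X\varepsilon_t+\sigma\xi$ is $\mathcal N(0,v_tI_n)$ and is independent of the restriction of $X$ to $\mathcal V$. The residual sum of squares is therefore $v_t\chi^2_{n-s}$. Proposition A.1(a,b) gives
$$\|\delta_t\|^2\le f_t:=\rho_t+Cv_t\,r\Lambda/n,\qquad v_t/2\le\hat v_t\le2v_t.$$
Since $n\ge C_0r\Lambda^3$, we have $f_t\le2v_t$ and $f_t\le2\rho_t+C\sigma^2r\Lambda/n$. Thus $\sum_tf_t\lesssim F+\beta$.

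The scouting audiences contain at most $I_1$ tasks. Hence, for any $\epsilon\in(0,1]$,
$$\sum_{t\text{ scouting}}p_t\le\Lambda^2\sqrt{A\hat V}=\Lambda^4A\tau\le\Lambda^2\sqrt{2A(\sigma^2I_1+F)}\le\epsilon F+C\beta/\epsilon.\tag{2}$$
This proves the second claim of the theorem.

If $n<\Lambda\sigma^2$, then $F^+\le4T\le4\beta$, and the first claim holds too. Assume from now on that $n\ge\Lambda\sigma^2$.

**Step 2: sorting the audiences.** Given the designs, $(n-s)Q_g$ has the law of $\|\mu+\sigma\xi\|^2$, where $\xi$ is standard Gaussian in dimension $H(n-s)$. Here $\|\mu\|^2$ is a sum over $t\in g$ of variables distributed as $\rho_t\chi^2_{n-s}$. Bounding each of these separately shows that $\|\mu\|^2$ is within a factor $2$ of $(n-s)\rho(g)$. Also,
$$\big|\|\mu+\sigma\xi\|^2-\|\mu\|^2-\sigma^2H(n-s)\big|\le C\sigma\|\mu\|\sqrt\Lambda+C\sigma^2\sqrt{\Lambda Hn}\le\tfrac12\|\mu\|^2+C\sigma^2\sqrt{\Lambda Hn}.$$
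Using $n\ge\Lambda\sigma^2$, we obtain
$$\rho(g)/4-C\sigma\sqrt H\le Q_g-\sigma^2H\le3\rho(g)+C\sigma\sqrt H.$$
If $g$ is not among the first $q\ge1$ audiences, its score is at most their average score. Hence $\rho(g)\lesssim F/q+\sigma\sqrt H$.

Assign $k=K$ to scouting audiences and $k=1$ to passive ones. Call such an audience *thin* if $nk<C_0d$. A thin audience is not among the first $q_k$. So $q_k<G$, which gives $H<T/q_k$ and $Hq_k=I_k\le I_1$. It follows that
$$f(g)+\Lambda^2\sigma^2H/n\lesssim(F+\beta)/q_k+\sigma\sqrt H.$$
Multiply by $\Lambda A/k$, which is at most $q_k/C_0$. Since $(\Lambda A/k)\sigma\sqrt H\le\sigma\sqrt{\Lambda A\cdot Hq_k}\le\beta$, every thin audience satisfies
$$r\Lambda\frac d{nk}\Big(f(g)+\frac{\Lambda^2\sigma^2H}n\Big)\lesssim\frac F{C_0}+\beta.\tag{3}$$

**Step 3: sampling the scouts.** Let $\mathcal A$ be the set of tasks that are not waiting. Then $\mathbb E\omega_t^2=1$ for $t\in\mathcal A$. When $\omega_t$ is random, $\omega_t^2v_t\le2\tau$. In all cases, $\omega_t^2v_t\le2\tau+\sigma^2+4$.

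Apply Proposition A.1(c) to the random terms and add back the deterministic ones. For $\mathcal J=\mathcal A$, and for $\mathcal J$ equal to any audience in $\mathcal A$,
$$\sum_{\mathcal J}\omega_t^2v_t\lesssim\sum_{\mathcal J}v_t+\Lambda\tau,\qquad\sum_{\mathcal J}\omega_t^2f_t\lesssim\sum_{\mathcal J}f_t+\Lambda\tau.\tag{4}$$
The vectors $\varepsilon_t$ span at most $r$ dimensions. So, for a projector $\Pi$ of rank at most $r$,
$$\sum_{\mathcal A}\varepsilon_t\varepsilon_t^\top\preceq2\sum_{\mathcal A}\omega_t^2\varepsilon_t\varepsilon_t^\top+C\Lambda\tau\,\Pi.\tag{5}$$

**Step 4: the error in the gradients.** Condition on everything before the gradient block. Each task with $\omega_t\ne0$ has a *pool* of $nk$ independent standard Gaussian vectors, $k$ for each sample. For a scout, these are the offered arms. For a passive task, they are the rows returned by Algorithm 2.

Pools of different audiences are independent. Given the pools, each sample is a uniform choice among its $k$ vectors, and all choices and noise variables are independent. Let $\hat\Sigma_t$ be the empirical second-moment matrix of the pool. Then
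$$\mathbb E[\zeta_t\mid\text{pools}]=\hat\Sigma_t\delta_t,\qquad\mathbb E\zeta_t=\delta_t,\qquad\operatorname{Cov}(\zeta_t)=\frac{(\sigma^2+\|\delta_t\|^2)I+\delta_t\delta_t^\top}n\preceq\frac{5v_t}nI.$$
Proposition A.1(a,b) gives
$$\|\hat\Sigma_t\|\lesssim1+\frac d{nk},\qquad\|(\hat\Sigma_t-I)\delta_t\|^2\lesssim\frac{d+\Lambda}{nk}f_t.\tag{6}$$
To see the second bound, note that the component along $\delta_t$ is $(\chi^2_{nk}/(nk)-1)\delta_t$. Given this chi-square variable, the orthogonal component is Gaussian, with variance $\|\delta_t\|^2\chi^2_{nk}/(nk)^2$ in each direction.

Write the matrix with columns $\omega_t(\zeta_t-\delta_t)$ as $Y+Z$. Column $t$ of $Y$ is $\omega_t(\hat\Sigma_t-I)\delta_t$ if the audience of $t$ is not thin, and zero if it is thin. In the former case $(d+\Lambda)/(nk)\le2/C_0$. So Eqs. (4) and (6) give
$$\|Y\|_F^2\lesssim(F+\beta+\Lambda\tau)/C_0.\tag{7}$$

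We next bound the block $Z_g$ of $Z$ that belongs to one audience. Let $Z'_g$ have columns $\omega_t(\zeta_t-\hat\Sigma_t\delta_t)$ for $t\in g$. Given the pools, it is a sum of independent centered matrices, one for each task and sample.

Every vector $x$ in the pool of task $t$ satisfies $\|x\|^2\lesssim d\Lambda$ and $\langle x,\delta_t\rangle^2\lesssim\Lambda v_t$. Truncate each noise variable symmetrically at $C\sqrt\Lambda$. This preserves centering, and with high probability it changes nothing.

Put $m=\tau+\sigma^2+1$. Each summand then has squared norm $O(\Lambda^2dm/n^2)$. The two variance matrices in Proposition A.1(d) have norms at most a constant times
$$\frac\Lambda n\sum_{t\in g}\omega_t^2v_t\|\hat\Sigma_t\|\qquad\text{and}\qquad\frac{\Lambda^2dm}n.$$
By that proposition and Eqs. (4) and (6),
$$\|Z'_g\|^2\lesssim\frac{\Lambda^2}n\Big[\Big(1+\frac d{nk}\Big)\big(\sigma^2H+\rho(g)+\Lambda\tau\big)+\Lambda dm\Big].$$

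If $g$ is not thin, then $Z_g=Z'_g$. If it is thin, then $d>n/C_0\ge\Lambda$, and Eqs. (4) and (6) give $\|Z_g-Z'_g\|_F^2\lesssim\frac d{nk}(f(g)+\Lambda\tau)$. Since $\Lambda^2\le n$, both cases yield
$$\|Z_g\|^2\le L_g:=C\frac{\Lambda^2}n(V+\Lambda dm)+C\,\mathbf 1\{g\text{ thin}\}\frac d{nk}\Big(f(g)+\Lambda\tau+\frac{\Lambda^2\sigma^2H}n\Big).$$

Now remove the conditioning on the pools. The matrices $Z_gZ_g^\top\mathbf 1\{\|Z_g\|^2\le L_g\}$ are independent and positive semidefinite. The sum of their means is at most $\sum_t\omega_t^2\operatorname{Cov}(\zeta_t)$, whose norm is $O((V+\Lambda\tau)/n)$. Proposition A.1(c) therefore gives
$$\|Z\|^2\lesssim(V+\Lambda\tau)/n+\Lambda\max_gL_g.$$
Multiply by $r$, and use Eq. (3) together with $r\Lambda^3V/n\le F/C_0+\beta$. This gives
$$r\|Z\|^2\lesssim F/C_0+\beta+\Lambda^4A\tau.\tag{8}$$

**Step 5: expanding the subspace.** Let $M$ have columns $\omega_t\varepsilon_t$, so that $\operatorname{rank}M\le r$. Because $P_{\mathcal V}^\perp\delta_t=\varepsilon_t$, the algorithm takes the SVD of $M+P_{\mathcal V}^\perp(Y+Z)$.

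Let $\hat M$ be the rank-$r$ truncation of this matrix, and let $\mathcal U$ be the span of the $r$ added vectors. Optimality of $\hat M$ gives
$$\|\hat M-M\|_F^2\le2\langle P_{\mathcal V}^\perp(Y+Z),\hat M-M\rangle\le2\big(\|Y\|_F+\sqrt{2r}\|Z\|\big)\|\hat M-M\|_F.$$
Moreover, $\|P_{\mathcal U}^\perp M\|_F\le\|\hat M-M\|_F$.

The waiting tasks contribute at most $4I_K$ to $F^+$. Every other task contributes at most $\|P_{\mathcal U}^\perp\varepsilon_t\|^2$. Taking the trace of Eq. (5) against $P_{\mathcal U}^\perp$, we get
$$F^+\lesssim I_K+\|Y\|_F^2+r\|Z\|^2+r\Lambda\tau.$$
If $\tau>0$, then $q_1>0$, so $n<C_0d$ and $r\le C_0A$. Eqs. (7) and (8) now imply
$$F^+\lesssim F/C_0+\beta+C_0\Lambda^4A\tau.$$
Choose $C_0$ large, and then apply Eq. (2) with a small enough absolute constant $\epsilon$. This gives $F^+\le F/8+C\beta$. $\square$

## Appendix C. Regret Analysis Proofs

### C.1 Proof of Theorem 5.3

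Lemma A.2 gives $\mathcal R\le4c_KNT$. This suffices when $\Psi=NT$ or $N\le n_1$.

Otherwise, every epoch that begins has size $n_j\le N$. Completing the last epoch can only increase the regret. Let $F_j$ be the residual at the start of epoch $j$.

The estimates fitted in epoch $j$ are used for $O(n_j)$ rounds. By Lemma A.2 and Theorem 5.2, each such round has expected regret $O(c_K(\mathbb EF_j+\beta(n_j)))$, including the regret of the scouts. The failure event is absorbed because $T(NT)^{-2}\le\beta(n_j)$.

For the same reason, $\mathbb EF_{j+1}\le\mathbb EF_j/8+C\beta(n_j)$. Since $n_{j+1}=2n_j$ and $F_1\le4T$, summing gives
$$\mathcal R\lesssim c_K\Big(n_1T+\sum_jn_j\beta(n_j)\Big).$$

If $I_k>0$, then $nk<C_0d$ and $q_k\le2C_0\Lambda A/k$. Hence
$$nI_k\lesssim\min\{dT/k,\ \Lambda rdH/k\}\le\Lambda rdh/k.$$
Also $nI_1\le NT$ and $n\sqrt{AI_1}=\sqrt{rd\cdot nI_1}$. Therefore $n\beta(n)\lesssim\Lambda^4\Psi$.

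There are at most $\Lambda$ epochs. Since $n_1T\lesssim\Lambda^3rT$ and $c_K\le\Lambda$, the theorem follows. $\square$

### C.2 A lower bound from marked arms

Let $\pi_p$ be the law on $\mathbb R^p$ whose coordinates are independent, with density $\sqrt p\cos^2(\pi\sqrt p\,x/2)$ on $|x|\le p^{-1/2}$. It is supported in the unit ball.

Consider a set $\mathcal T$ of tasks with
$$\theta_t=(w_t,\ \alpha_tb,\ 0),\qquad b\sim\pi_p.$$
Here the $w_t$ are known unit vectors of a common dimension, the $\alpha_t\in[-1,1]$ are known, and the last block may be empty. The parameters of all other tasks are fixed and known.

Put $M=\sum_{t\in\mathcal T}\alpha_t^2$. Let $\bar x$ denote the block of an arm $x$ that multiplies $b$. Let $R$ be the regret of the tasks in $\mathcal T$, averaged over $b$. Let $m_t$ be the posterior mean of $\theta_t$ at the start of the current round, and note that $\|m_t\|\ge1$.

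**Lemma C.1.** *Let $1\le\ell\le N$. Mark some of the arms offered in the first $\ell-1$ rounds, by any rule that depends on the history of those rounds. Suppose that at most $p/2$ arms are marked in expectation. Let $U$ be the sum of $\|\bar x\|^2$ over all pulls of unmarked arms by tasks in $\mathcal T$ in those rounds. Then*
$$R\gtrsim c_KM\ell\,\min\{1,\ \sigma^2p^2/\mathbb EU\}.$$

*Proof.* The current menu is independent of $b$ and the past. So the expected regret of task $t$ in one round equals
$$c_K\,\mathbb E\big(\|\theta_t\|-\|m_t\|\big)+\mathbb E\Big(\max_a\langle x_a,m_t\rangle-\langle x_{\rm chosen},m_t\rangle\Big).\tag{9}$$
Both terms are nonnegative.

On the unit ball, the function $y\mapsto\sqrt{1+\|y\|^2}$ has Hessian at least $2^{-3/2}I$. The first term is therefore at least $c_K\alpha_t^2/6$ times the expected trace of the posterior covariance of $b$. That expectation does not increase with time. Hence
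$$R\ge c_KM\ell\,\mathbb ED/6,$$
where $D$ is the trace after $\ell-1$ rounds.

At that time, the posterior density is
$$\varphi(b)\propto\pi_p(b)\exp\big(-b^\top\Gamma b/(2\sigma^2)+\langle a,b\rangle\big)$$
for some vector $a$. Here $\Gamma=\sum\alpha_t^2\bar x\bar x^\top$, summed over the pulls of $\mathcal T$.

Let $P$ project onto the orthogonal complement of the marked vectors $\bar x$. Then $\mathbb E\operatorname{tr}P\ge p/2$ and $\operatorname{tr}(P\Gamma)\le U$.

Both $\varphi$ and $\nabla\varphi$ vanish on the boundary of the cube. Integration by parts gives
$$\operatorname{tr}P=-\mathbb E_\varphi\langle b-\mathbb E_\varphi b,\ P\nabla\log\varphi\rangle,\qquad\mathbb E_\varphi\|P\nabla\log\varphi\|^2=\operatorname{tr}(PJ)+\operatorname{tr}(P\Gamma)/\sigma^2,$$
where $J=\mathbb E_\varphi[-\nabla^2\log\pi_p]\succeq0$. Each coordinate of $\pi_p$ has Fisher information $\pi^2p$, so $\mathbb E\operatorname{tr}J=\pi^2p^2$.

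Apply the Cauchy–Schwarz inequality under the posterior, and then again over the history. This gives
$$(p/2)^2\le\mathbb ED\cdot\big(\pi^2p^2+\mathbb EU/\sigma^2\big),$$
which proves the lemma. $\square$

**Lemma C.2.** *Let $L=2p+3\log K$. Mark an arm offered to $\mathcal T$ if it is cheap for some $m_t/\|m_t\|$ with $t\in\mathcal T$, or if $\|\bar x\|^2>L$. Suppose that at most $\nu$ arms are marked per round in expectation. Then, with $\ell_0=\min\{N,p/\nu\}$,*
$$R\gtrsim\min\big\{M\ell_0,\ \sigma\sqrt{pM\ell_0/\log K}\big\}.$$

*Proof.* Use Lemma C.1 with $\ell=\min\{N,1+\lfloor p/(2\nu)\rfloor\}$, which is at least $\ell_0/2$.

Each unmarked pull adds at least $\gamma=1/c_K$ inside the second term of Eq. (9). It adds at most $L$ to $U$. Thus $\mathbb EU\le Lc_KR$, and
$$R\gtrsim\min\Big\{c_KM\ell,\ \frac{\sigma^2p^2M\ell}{LR}\Big\}.$$
Solve for $R$ and use $L\lesssim p\log K$. $\square$

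### C.3 Proof of Theorem 5.4

The worst-case regret is at least the average regret under any prior on $\mathcal P_r$. It suffices to bound the minimum of $NT$ and each summand of Eq. (1) separately.

Order the tasks by audience, and split them into $r$ consecutive clusters with sizes between $T/(2r)$ and $2T/r$. Each cluster meets at most
$$2T/(rH)+2\le G_0:=4T/(rh)$$
audiences. Give cluster $j$ the parameter $(1,b_j)$, where the $b_j\sim\pi_p$ are independent and $p=d-1$.

Conditioning on the other clusters puts each cluster in the setting of Appendix C.2, with $M$ equal to its size. Whenever we mark $\nu$ arms per round, we take $\ell=\min\{N,1+\lfloor p/(2\nu)\rfloor\}$.

**The term $rdh/K$.** Mark every arm offered to the cluster. Then $\nu=KG_0$ and $U=0$. Summing Lemma C.1 over the clusters gives regret at least $c\min\{NT,rdh/K\}$.

**The term $(1+\sigma^2)rd$.** First mark every arm that the cluster pulls. Then $\nu=M$ and $U=0$, so $R\gtrsim\min\{MN,p\}$.

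Next mark nothing and take $\ell=N$. Proposition A.1(a) gives $\mathbb E\max_a\|\bar x_a\|^2\lesssim p\log K$, so $R\gtrsim\min\{MN,\sigma^2p/\log K\}$. Together these bounds give
$$R\gtrsim\min\{MN,(1+\sigma^2)p\}/\log K.\tag{10}$$
Sum over the clusters.

**The square-root term.** Apply Lemma C.2. All tasks in a cluster have the same posterior mean. By Lemma A.3 and Proposition A.1(a), we may take $\nu=(e+1)G_0$.

With $X=\min\{NT,rdh\}$, summing over the clusters gives regret at least
$$c\min\big\{X,\ \sigma\sqrt{rdX/\log K}\big\}.$$
This suffices if $\sigma\sqrt{rdX}\le X$. Otherwise $\sigma\sqrt{rdX}<\sigma^2rd$, and the preceding term already covers it.

**The term $(1+\sigma^2)rT$.** Here we use a different prior. For $r\ge2$, let $\theta_t=(1,b_t,0)$ with independent $b_t\sim\pi_{r-1}$. Apply Eq. (10) to each task, with $M=1$ and $p=r-1$.

For $r=1$, let $\theta_t=(\pm1,0,\dots,0)$ with independent fair signs, and condition on the signs of the other tasks. After $i$ rounds, the KL divergence between the two laws of the history is at most $Ci\log K/\sigma^2$.

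By Pinsker's inequality, their total variation distance is at most $1/2$ for $0\le i\le c\sigma^2/\log K$. This distance equals $\mathbb E\|m_t\|$. By Eq. (9), which holds for any prior, each such round $i+1\le N$ costs task $t$ at least $c_K/2$. Summing over rounds and tasks completes the proof. $\square$

### C.4 Proofs of Theorems 5.5 and 5.6

*Proof of Theorem 5.5.* The matrix $\sum_tw_tw_t^\top$ has trace $T$. So there is a unit vector $z$ with $\sum_t\langle w_t,z\rangle^2\ge T/r$.

Let $p=d-r\ge d/2$ and $b\sim\pi_p$, and set
$$B=\begin{bmatrix}I_r\\ bz^\top\end{bmatrix}.$$
Its singular values lie in $[1,\sqrt2]$. This is the setting of Appendix C.2, with $\alpha_t=\langle w_t,z\rangle$ and $M\ge T/r$.

In every round, all the $m_t$ lie in the column space of the posterior mean of $B$. That space has dimension $r$ and is determined by the past. By Lemma A.3, Lemma C.2 applies with $\nu=G(\kappa_r+1)$. This gives $M\ell_0\gtrsim S$. The claimed bound therefore holds on average over $b$, and hence for some $b$. $\square$

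*Proof of Theorem 5.6.* Give every task the parameter $(1,b)$, with $b\sim\pi_p$ and $p=d-1$. Mark every pulled arm, so that $U=0$.

The first $n_0$ rounds contribute at most $n_0KG\le p/4$ marks. In each later round, every pulled arm is cheap for a unit vector of the policy's subspace. By Lemma A.3, such a round contributes at most $G\kappa_s$ marks in expectation.

Apply Lemma C.1 with $M=T$ and $\ell=\min\{N,1+\lfloor p/(4G\kappa_s)\rfloor\}$. The average regret is at least $c\min\{NT,dH/\kappa_s\}$, so the same bound holds for some $b$. $\square$
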